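\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\Vad}{\mathcal V_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
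\allowdisplaybreaks

\begin{document}

\title{\bf A nonlocal maximum principle for robust optimal control problems of quadratic BSDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We study the robust control of a mean-field forward-backward system with an unknown parameter, a generator of quadratic growth in $z$ and a bounded terminal value. The control set is any Borel set. The coefficients are continuously differentiable in the state and its mean, but only measurable in the control. We show that a locally optimal control has one worst-case prior under which it does at least as well as every admissible control, from every time onwards, for a modified criterion. In this criterion the means are frozen and priced by multipliers, and the backward component is passed through an exponential function. The exponent is a logarithmic average of the generator at infinity. The local maximum principle of Hao, Wen and Zhang follows under their assumptions, and a principle of Peng's type follows under additional second-order assumptions. Without mean-field terms, and under a convexity condition on the scalar function through which $Y(0)$ enters the cost, the new condition is also sufficient and a minimax identity holds. For every generator in our class that depends only on $z$, we determine the smallest valid exponent.

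\medskip
\noindent{\bf Key words:} quadratic BSDE, model uncertainty, maximum principle, robust optimal control, minimax identity

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 60H10, 49K35

\section{Introduction}

A maximum principle describes an optimal control by testing it against a family of perturbations. Peng \cite{Peng90} used spike perturbations to treat controlled diffusions with a nonconvex control set. For costs defined by a backward stochastic differential equation (BSDE), the convex case is due to Peng \cite{Peng93} and the nonconvex case to Hu \cite{Hu17}.

When the coefficients depend on an unknown parameter, one minimizes the worst average cost over a set of priors. Poznyak, Duncan, Pasik-Duncan and Boltyanski \cite{PDPB} considered finitely many forward models. Hu and Wang \cite{HW} proved a local maximum principle for recursive costs, with one prior valid for all variations. Related results were obtained by He, Luo and Wang \cite{HeLW} for mean-field SDEs, by Hao, Wen and Xiong \cite{HWX}, and by Jing \cite{Jing} for singular controls. Hao, Wen and Zhang \cite{HWZ} treated quadratic generators, and Li, Li and Peng \cite{LLP} recently treated Lipschitz mean-field systems with jumps. In \cite{HW,HWZ,LLP} the control set is convex, and the conclusion is an inequality for the derivative of the averaged Hamiltonian.

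We ask what the worst-case prior says about controls that are far from the optimal one. The two examples in Section~\ref{s:ex} show that an optimal control need not minimize any averaged cost, and that pointwise conditions miss part of the answer. Let $\Theta$ be a Polish space and $V\subset\R^k$ a nonempty Borel set. For $\theta\in\Theta$, the state $\Xi^v_\theta=(X^v_\theta,Y^v_\theta,Z^v_\theta)$ takes values in $\R^n\times\R\times\R^d$ and solves
\begin{equation}\label{state}
\left\{\begin{aligned}
dX^v_\theta(t)&=b_\theta(t,X^v_\theta(t),\E X^v_\theta(t),v(t))\,dt+\sigma_\theta(t,X^v_\theta(t),\E X^v_\theta(t),v(t))\,dW(t),\\
-dY^v_\theta(t)&=f_\theta(t,\Xi^v_\theta(t),\E\Xi^v_\theta(t),v(t))\,dt-Z^v_\theta(t)\cdot dW(t),\\
X^v_\theta(0)&=x_0,\qquad Y^v_\theta(T)=\Phi_\theta(X^v_\theta(T),\E X^v_\theta(T)).
\end{aligned}\right.
\end{equation}
Here $\Phi_\theta$ is bounded and $f_\theta$ has quadratic growth in $z$. Given a convex, weakly compact set $\cQ$ of probability measures on $\Theta$, the cost to be minimized is
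\begin{equation}\label{cost}
J(v)=\sup_{Q\in\cQ}\int_\Theta J_\theta(v)\,Q(d\theta),\qquad
J_\theta(v)=\E\phi_\theta(X^v_\theta(T))+\gamma_\theta(Y^v_\theta(0)).
\end{equation}
The problem of \cite{HWZ} is the case where $V$ is convex, $\sigma_\theta$ has no mean-field term, and $f_\theta$ does not involve $\E Y$ or $\E Z$.

Quadratic BSDEs with bounded terminal values were solved by Kobylanski \cite{Kob}, and mean-field versions by Hao, Hu, Tang and Wen \cite{HHTW}. For a single model, maximum principles with a nonconvex control set and a quadratic generator are due to Hu, Ji and Xu \cite{HJX}, to Buckdahn, Li, Li and Wang \cite{BLLW} in the mean-field case, and to Hu, Li and Wen \cite{HLW} for convex generators with unbounded terminal values. These are again pointwise conditions on a Hamiltonian.

To describe our result, put $\psi_\kappa(y)=(e^{\kappa y}-1)/\kappa$ and $\psi_0(y)=y$. Suppose for the moment that there are no mean-field terms and that $f_\theta=f_\theta(z)$. Let
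\begin{equation}\label{introk}
\kappa_\theta=\lim_{j\to\infty}\frac1{\log R_j}\int_1^{R_j}\frac{f_\theta(cz_j)+f_\theta(-cz_j)}{c^2|z_j|^2}\,\frac{dc}c,
\end{equation}
where $R_j\to\infty$ and $|z_j|\to\infty$ are any sequences along which the limits exist. Under Assumption~\ref{A1} below, such sequences always exist, and every locally optimal control $\bar v$ has a worst-case prior $\bar Q$ such that
\begin{equation}\label{intro}
\int_\Theta\Big\{\gamma_\theta'(Y^{\bar v}_\theta(0))\,\psi_{\kappa_\theta}\big(Y^v_\theta(0)-Y^{\bar v}_\theta(0)\big)
+\E\big[\phi_\theta(X^v_\theta(T))-\phi_\theta(X^{\bar v}_\theta(T))\big]\Big\}\bar Q(d\theta)\ge0
\end{equation}
for \emph{all} admissible $v$. For coefficients that are $C^1$ in the state and its mean, Theorem~\ref{main} extends \eqref{intro} to the full system \eqref{state} and to every starting time, with the same $\bar Q$. We call it a nonlocal maximum principle.

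The proof switches from $\bar v$ to other controls on events of small probability. This idea is not ours. Pfeiffer \cite{Pf} used a short Brownian increment to choose among controls, and deduced that a minimizer of a function of the terminal law solves a linearized problem. H\"ofer and Soner \cite{HS} used a biased coin to show that mean-field optimal controls are Nash equilibria. Both papers concern forward equations, for which a random choice averages the laws. Three difficulties arise here.
(i) A quadratic BSDE charges a price for the random choice, however quickly it is made. The rescaled generators $\eps f(z/\sqrt\eps)$ that govern this price need not converge. We replace the Brownian increment by a Wiener integral whose integrand oscillates over both signs and many scales. The price then becomes exactly exponential, with exponent \eqref{introk}.
(ii) The process $Z$ becomes large while the choice is made, so $\E Z$ need not converge in $L^2(0,T)$. We treat the mean-field interaction as a fixed point in $L^1(0,T)$.
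(iii) The prior must not depend on the competing control, the starting time or the exponent. We select it by a weak convergence and minimax argument as in \cite{HW,HWZ}, and then branch a second time.

The paper makes three contributions.
First, Theorem~\ref{main} strengthens the conclusion of \cite[Theorem 5.5]{HWZ} and weakens its hypotheses. It needs no convexity of $V$, no regularity in $v$ and no Lipschitz continuity of derivatives. It also admits $\E Y$ and $\E Z$ in the generator, under the bounds of Assumption~\ref{A1}(ii). Such dependence was left open in \cite[Remark 4.6]{HWZ}.
Second, without mean-field terms, the condition is sufficient as soon as $\gamma_\theta\circ\psi_{\kappa_\theta}^{-1}$ is convex. Local minimizers are then global and a minimax identity holds, with no convexity of the Hamiltonian (Theorem~\ref{suff}).
Third, the exponent is sharp. For each generator $f(z)$ satisfying Assumption~\ref{A1}, the least limit $\kappa_*$ in \eqref{introk} cannot be replaced by a smaller number. For $\gamma\in C^2$ with $\gamma'>0$, the minimax identity holds for all problems with these $f,\gamma$ and no mean-field terms if and only if $\gamma''\ge\kappa_*\gamma'$ (Theorem~\ref{sharp}).
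We do not treat unbounded terminal values, jumps or general dependence on the law.

After the examples, Section~\ref{s:form} sets up the problem and defines the exponents. Section~\ref{s:var} derives the variational inequality. Section~\ref{s:mp} contains the necessary and sufficient conditions and the proof of sharpness.

\section{Two examples}\label{s:ex}

In both examples $T=n=d=1$, $V=[-\frac12,\frac12]$, $\Theta=\{-1,1\}$, and $\cQ$ consists of all priors. We take
\[
X^v(t)=\int_0^tv(s)\,ds,\qquad f(z)=\tfrac12z^2,\qquad\phi=0,\qquad\gamma(y)=y.
\]
Then $Y^v_\theta(0)=\log\E e^{\Phi_\theta(X^v(1))}$, and \eqref{introk} gives $\kappa=1$. We specify $\Phi_\theta$ on $[-\frac12,\frac12]$ and extend it to a smooth function with compact support.

\begin{example}[no averaged cost is minimized]
Let $\Phi_\theta(x)=\log(1+\theta x)$ and $s=\E X^v(1)$. Then $Y^v_\theta(0)=\log(1+\theta s)$ and $J(v)=\log(1+|s|)$, so $\bar v=0$ is optimal. For every prior $Q$, the average $\int Y^v_\theta(0)Q(d\theta)$ is strictly concave in $s$. Hence $\bar v$ minimizes none of these averages, and it even maximizes the one for the uniform prior $\bar Q$. In contrast, $\int\psi_1(Y^v_\theta(0))\bar Q(d\theta)=0$ for all $v$, so \eqref{intro} holds with equality.
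\end{example}

\begin{example}[pointwise conditions do not decide]\label{ex2}
Let $\Phi_\theta(x)=\log(1+\theta x^3-cx^4)$ with $c\in[0,1]$. The control $\bar v=0$ is optimal among deterministic controls. Since $\Phi_\theta'(0)=\Phi_\theta''(0)=0$, all backward adjoint processes vanish. So the condition of \cite{HWZ} and the condition of Peng's type in Corollary~\ref{peng} hold for every $c$ and every prior. Inequality \eqref{intro} reads
\[
\E\big[X^v(1)^3\big]\int_\Theta\theta\,\bar Q(d\theta)\ge c\,\E\big[X^v(1)^4\big].
\]
Taking $v=\pm\frac12$ forces $c=0$ and $\bar Q$ uniform. Thus \eqref{intro} rules out $\bar v$ when $c>0$ and identifies the prior when $c=0$.
\end{example}

\section{Problem formulation}\label{s:form}

\subsection{BMO martingales and linear BSDEs}

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $(\cF_t)_{t\le T}$, and write $\E_t=\E[\,\cdot\,|\cF_t]$. We denote the $L^p(\Omega)$ norm by $\|\cdot\|_p$. The spaces $\cS^p$ and $\cH^p$ of progressive processes have the norms $\|\sup_t|Y(t)|\|_p$ and $\|(\int_0^T|Z|^2dt)^{1/2}\|_p$. For $\Xi=(X,Y,Z)$ we set
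\[
\|\Xi\|_{(p)}=\|X\|_{\cS^p}+\|Y\|_{\cS^p}+\|Z\|_{\cH^p}.
\]
Constants $C$ may change from line to line and never depend on $\theta$.

Let $\|\beta\|_{BMO}^2=\sup_\tau\|\E_\tau\int_\tau^T|\beta|^2ds\|_\infty$, the supremum being over stopping times. If $\|\beta\|_{BMO}\le N$, the following facts hold \cite{Kaz}.
\begin{itemize}
\item Energy inequality: $\|\beta\|_{\cH^p}\le C_pN$ for all $p<\infty$.
\item The stochastic exponential of $\int\beta\cdot dW$ is the density of a probability $\PP^\beta$, under which $W-\int\beta\,ds$ is a Brownian motion.
\item Reverse H\"older inequality: there are $p_1>1$ and $C$, depending only on $N$, such that
\begin{equation}\label{RH}
\E^\beta_t|\eta|\le C\big(\E_t|\eta|^{p_1}\big)^{1/p_1}.
\end{equation}
\end{itemize}

\begin{lemma}\label{lin}
Let $|a|\le N$ and $\|\beta\|_{BMO}\le N$. Put $\eta_t^*=|\eta|+\int_t^T|\rho|\,ds$ and assume that $\eta_0^*$ has all moments. Then the scalar equation
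\[
-dY=(aY+\beta\cdot Z+\rho)\,dt-Z\cdot dW,\qquad Y(T)=\eta,
\]
has a unique solution in $\bigcap_p\cS^p\times\cH^p$. For $p\ge p_0:=2p_1$ and $t\le T$,
\[
\|Y\one_{[t,T]}\|_{\cS^p}+\|Z\one_{[t,T]}\|_{\cH^p}\le C(p,N,T)\,\|\eta_t^*\|_{2p}.
\]
\end{lemma}

\begin{proof}
Existence and uniqueness are due to Briand and Confortola \cite{BC}; see \cite[Proposition 3.1]{HJX}. By Girsanov's theorem, $|Y(s)|\le e^{NT}\E_s^\beta\eta_t^*$ for $s\ge t$. Hence \eqref{RH} and Doob's inequality give $\|Y^*\|_p\le C\|\eta^*_t\|_p$ for $p\ge p_0$, where $Y^*=\sup_{[t,T]}|Y|$. It\^o's formula and Young's inequality give
\[
\int_t^T|Z|^2ds\le C(Y^*)^2\Big(1+\int_t^T|\beta|^2ds\Big)+C(\eta_t^*)^2+4\Big|\int_t^TYZ\cdot dW\Big|.
\]
We conclude by the Burkholder--Davis--Gundy, H\"older and energy inequalities.
\end{proof}

\subsection{The control problem}

\begin{definition}
The set $\Vad$ consists of the progressive $V$-valued processes $v$ with $\E\int_0^T|v|^pdt<\infty$ for all $p$. A control $\bar v\in\Vad$ is \emph{locally optimal} if, for some $p\in[1,\infty)$ and $\epsilon>0$, we have $J(v)\ge J(\bar v)$ whenever $v\in\Vad$ and $\E\int_0^T|v-\bar v|^pdt<\epsilon$.
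\end{definition}

We write $\xi=(x,y,z)$ for the state variable and $m=(x',y',z')$ for its mean. All coefficients are Borel, except that $b$ and $\sigma$ may also depend on $\omega$ in a progressive way. The columns of $\sigma$ are denoted by $\sigma^i$.

\begin{assumption}\label{A1}
There is a constant $L$ such that the following hold for all values of the arguments.
\begin{enumerate}[(i)]
\item The functions $b_\theta,\sigma_\theta,\Phi_\theta$ are $L$-Lipschitz in $(x,x')$. Moreover $|\Phi_\theta|\le L$ and $|b_\theta(t,0,0,v)|+|\sigma_\theta(t,0,0,v)|\le L(1+|v|)$.
\item The function $f_\theta$ is $L$-Lipschitz in $(x,y,m)$, $|f_\theta(t,x,0,0,m,v)|\le L$, and
\[
|f_\theta(t,x,y,z_1,m,v)-f_\theta(t,x,y,z_2,m,v)|\le L(1+|z_1|+|z_2|)|z_1-z_2|.
\]
\item We have $|\phi_\theta(0)|\le L$ and $|\phi_\theta(x_1)-\phi_\theta(x_2)|\le L(1+|x_1|+|x_2|)|x_1-x_2|$. The functions $\gamma_\theta(y)$ and $\gamma_\theta'(y)$ are continuous in $(\theta,y)$ and bounded on $\Theta\times[-R,R]$ for each $R$.
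\item The functions $b,\sigma,f,\Phi,\phi$ are continuous in $\theta$. For some fixed $v_*\in V$, the function $f^0_\theta(t,z)=f_\theta(t,0,0,z,0,v_*)$ satisfies
\[
\lim_{\theta'\to\theta}\ \sup_{t,z}\frac{|f^0_{\theta'}(t,z)-f^0_\theta(t,z)|}{1+|z|^2}=0.
\]
\item The set $\cQ$ is nonempty, convex and weakly compact.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{A2}
The functions $b,\sigma,f,\Phi,\phi$ are differentiable in $(\xi,m)$. For fixed $(t,\omega,v)$, their derivatives are continuous in $(\theta,\xi,m)$.
\end{assumption}

Both follow from Assumptions 1 and 2 of \cite{HWZ}, whose bounds we read as uniform in $\theta$. Assumption~\ref{A1} is in force from now on.

Let $\cM=C([0,T];\R^n)\times L^1(0,T;\R)\times L^1(0,T;\R^d)$, with elements $\mu=(\mu^x,\mu^y,\mu^z)$ and the sum norm $\|\mu\|$. The \emph{frozen system} is \eqref{state} with $\E\Xi$ replaced by a given $\mu\in\cM$. Solutions are always sought with $X\in\bigcap_p\cS^p$, $Y$ bounded and $Z\in\cH^2$.

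\begin{lemma}\label{frozen}
For $v\in\Vad$ and $\mu\in\cM$, the frozen system has a unique solution $\Xi^{v,\mu}_\theta$. It is continuous in $\theta$ for every norm $\|\cdot\|_{(p)}$. With constants independent of $(\theta,v,\mu)$,
\begin{gather*}
|Y^{v,\mu}_\theta|\le M,\qquad\|Z^{v,\mu}_\theta\|_{BMO}\le M,\qquad
\|X^{v,\mu}_\theta\|_{\cS^p}\le C_p(1+\|\mu\|+\|v\|_{\cH^p}),\\
\|\Xi_\theta^{v,\mu}-\Xi_\theta^{v,\mu'}\|_{(p)}\le C_p\|\mu-\mu'\|\qquad(p\ge2).
\end{gather*}
There is an equivalent norm on $\cM$ in which all the maps $\Gamma^v_\theta:\mu\mapsto\E\Xi^{v,\mu}_\theta$ are $\frac12$-Lipschitz.
\end{lemma}

\begin{proof}
The assertions on $X$ are standard. We have $|\Phi|\le L$ and $|f|\le2L(1+|y|+|z|^2)$. So a solution with $|Y|\le M$ exists by \cite{Kob}, and It\^o's formula for an exponential of $Y$ gives the BMO bound.

Consider two solutions with possibly different data. Their difference solves the equation of Lemma~\ref{lin} with $|a|\le L$ and $|\beta|\le L(1+|Z|+|Z'|)$. The source $\rho$ is the difference of the two generators at one fixed pair $(Y,Z)$. This gives uniqueness. It also gives continuity in $\theta$, by dominated convergence with the bound $C(1+|Z|^2)$. If only $\mu$ is changed, and $\Delta$ denotes differences, it gives
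\[
\|\Delta Y\one_{[t,T]}\|_{\cS^p}+\|\Delta Z\one_{[t,T]}\|_{\cH^p}\le C_p\Big(\sup|\Delta\mu^x|+\int_t^T(|\Delta\mu^y|+|\Delta\mu^z|)\,ds\Big).
\]
The Lipschitz bound follows. Together with the SDE estimate, we obtain
\begin{align}
|\E\Delta X(t)|^2&\le C\int_0^t|\Delta\mu^x|^2ds,\label{V1}\\
\int_t^{t+h}(|\E\Delta Y|+|\E\Delta Z|)\,ds&\le C\sqrt h\Big(\sup|\Delta\mu^x|+\int_t^T(|\Delta\mu^y|+|\Delta\mu^z|)\,ds\Big).\label{V2}
\end{align}
Choose $h$ with $T/h\in\mathbb N$ and $C\sqrt h\le\frac14$, and use the norm
\[
A\sup_te^{-at}|\mu^x(t)|+\sum_{l=1}^{T/h}2^l\int_{(l-1)h}^{lh}(|\mu^y|+|\mu^z|)\,ds.
\]
For large $a$, \eqref{V1} contracts the first term by the factor $\frac14$. Since $\sum_{l\le i}2^l\le2\cdot2^i$, \eqref{V2} contracts the second term by the factor $\frac12$, up to a multiple of $\sup|\Delta\mu^x|$. This multiple is absorbed by taking $A$ large.
\end{proof}

For controls $v_0,\dots,v_N$ and a probability vector $\lambda$, the contraction $\sum_i\lambda_i\Gamma_\theta^{v_i}$ therefore has a unique fixed point $\mu^\lambda_\theta$. With a constant that does not depend on the controls or on $\lambda$,
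\begin{equation}\label{fix}
\|\mu-\mu_\theta^\lambda\|\le C\Big\|\mu-\sum_i\lambda_i\Gamma_\theta^{v_i}(\mu)\Big\|,\qquad\mu\in\cM.
\end{equation}
In particular, $\mu_\theta^\lambda$ is bounded and continuous in $\theta$. The case $N=0$ shows that \eqref{state} has a unique solution and that $J_\theta(v)$ is bounded and continuous in $\theta$. Hence the set of worst-case priors
\[
\cQ^v=\Big\{Q\in\cQ:\int_\Theta J_\theta(v)\,Q(d\theta)=J(v)\Big\}
\]
is nonempty, convex and compact.

\subsection{Risk coefficients of the generator}

For $R>1$ and $z\ne0$, define
\[
K_\theta(s,R,z)=\frac1{\log R}\int_1^R\frac{f^0_\theta(s,cz)+f^0_\theta(s,-cz)}{c^2|z|^2}\,\frac{dc}c.
\]
For $|z|\ge1$ the fraction in the integrand is bounded by $6L$, and the functions $\theta\mapsto K_\theta(s,R,z)$ are equicontinuous. Since $dc/c$ is invariant under dilations,
\begin{equation}\label{inv}
|K_\theta(s,R,cz)-K_\theta(s,R,z)|\le\frac{12L\,\big|\log|c|\big|}{\log R}\qquad(c\in\R,\ |z|\ge1,\ |cz|\ge1).
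\end{equation}

\begin{definition}\label{risk}
Let $t\in[0,T)$. A function $\kappa:\Theta\to\R$ is a \emph{risk coefficient at time $t$} if there are $t_j\to t$ in $(t,T]$, $R_j\to\infty$, $z_j\in\R^d$ and Borel sets $S_j\subset(t,t_j]$ such that
\[
|S_j|\,|z_j|^2\ge1\qquad\text{and}\qquad\sup_{s\in S_j}|K_\theta(s,R_j,z_j)-\kappa_\theta|\to0\quad\text{for all }\theta.
\]
Here $|S_j|$ is the Lebesgue measure. The set of these functions is denoted by $\cK(t)$.
\end{definition}

Necessarily $|z_j|\to\infty$, so every risk coefficient is bounded and continuous. If $f^0$ does not depend on time, $\cK(t)$ is the set of limits \eqref{introk} formed with $f^0$. A generator that is Lipschitz in $z$ has $\cK(t)=\{0\}$. So do $z|z|$ (for $d=1$) and $|z|^2\sin\log(1+|z|)$. For $f^0(z)=\frac12Az\cdot z$ with $A$ symmetric, the risk coefficients are the numbers between the extreme eigenvalues of $A$.

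\begin{lemma}\label{exist}
The set $\cK(t)$ is nonempty for every $t\in[0,T)$.
\end{lemma}

\begin{proof}
Let $(\theta_i)$ be dense in $\Theta$, let $t_j\downarrow t$, and let $R_j=j+1$. Split $[-6L,6L]^j$ into finitely many Borel cells of diameter at most $1/j$, say $N_j$ of them. Choose $z_j$ with $|z_j|\ge1$ and $(t_j-t)|z_j|^2\ge N_j$. The map $s\mapsto(K_{\theta_i}(s,R_j,z_j))_{i\le j}$ sends some Borel set $S_j\subset(t,t_j]$ of measure at least $(t_j-t)/N_j$ into a single cell. A diagonal subsequence gives the required convergence at each $\theta_i$. Equicontinuity extends it to all $\theta$.
\end{proof}

\section{Variational inequality}\label{s:var}

We use two elementary facts about $\cQ$.

\begin{lemma}\label{Q}
\begin{enumerate}[\rm(i)]
\item Let $h_j$ be uniformly bounded continuous functions on $\Theta$. Suppose that $h_j(\theta_j)-h(\theta_j)\to0$ for every convergent sequence $(\theta_j)$. Then $h$ is bounded and continuous, and $\sup_{Q\in\cQ}\int|h_j-h|\,dQ\to0$.
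\item Let $\cQ'\subset\cQ$ be nonempty, convex and compact, and let $\mathcal A\subset C_b(\Theta)$. Suppose that $\max_{Q\in\cQ'}\int h\,dQ\ge0$ for all $h$ in the convex hull of $\mathcal A$. Then some $\bar Q\in\cQ'$ satisfies $\int h\,d\bar Q\ge0$ for all $h\in\mathcal A$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the convergence is uniform on compact sets, and $\cQ$ is tight by Prokhorov's theorem. For finite $\mathcal A$, (ii) is the minimax theorem \cite{Sion} on the product of $\cQ'$ and a simplex. The general case follows from the finite intersection property.
\end{proof}

\subsection{Branched controls}

Fix $t\in[0,T)$ and $\kappa\in\cK(t)$, with sequences as in Definition~\ref{risk}. We first construct integrands along which the generator acts like $\frac12\kappa_\theta|z|^2$.

\begin{lemma}\label{signal}
There are bounded Borel functions $\zeta_j:(t,t_j]\to\R^d$ with $\int_t^{t_j}|\zeta_j|^2ds=1$ and the following property. Put $\tau_j(s)=\int_t^s|\zeta_j|^2dr$. For every $c\in L^2(0,1)$ and every sequence $\theta_j\to\theta$,
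\begin{equation}\label{Pi}
\Pi_j(c):=\int_t^{t_j}f^0_{\theta_j}\big(s,c(\tau_j(s))\zeta_j(s)\big)\,ds-\frac{\kappa_\theta}2\int_0^1c^2d\tau\longrightarrow0.
\end{equation}
\end{lemma}

\begin{proof}
Define a probability measure $\nu_j$ on $\R^d$ by
\[
\int_{z\ne0}h\,d\nu_j=\frac1{2|S_j|\log R_j}\int_1^{R_j}\frac{h(cz_j)+h(-cz_j)}{c^2|z_j|^2}\,\frac{dc}c,
\]
with the remaining mass placed at $0$. This is possible because $|S_j||z_j|^2\ge1$. Note that $\int|z|^2d\nu_j=1/|S_j|$. For a real number $c\ne0$, put $h_{\theta,c}(s,z)=f^0_\theta(s,cz)-\frac12\kappa_\theta c^2|z|^2$. Then
\[
\int h_{\theta,c}(s,z)\,\nu_j(dz)=\nu_j(\{0\})f^0_\theta(s,0)+\frac{c^2}{2|S_j|}\big(K_\theta(s,R_j,cz_j)-\kappa_\theta\big).
\]
By \eqref{inv} and Definition~\ref{risk}, the $L^1(S_j)$ norm of this function of $s$ tends to zero.

Let $\chi_j:\R\to\R^d$ be a bounded $1$-periodic Borel function whose law on $[0,1]$ is $\nu_j$. Suppose that $h(r,z)$ is Borel in $r$, continuous in $z$, and bounded for bounded $z$. Then, as $l\to\infty$,
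\[
\int_t^sh(r,\chi_j(lr))\,dr\to\int_t^s\!\!\int h(r,z)\,\nu_j(dz)\,dr\qquad\text{uniformly in }s\in[t,t_j].
\]
For products $h_1(r)h_2(z)$ this is the Riemann--Lebesgue lemma for periodic functions. The general case follows because sums of products are dense in $L^1(t,t_j;C(B))$ for a closed ball $B$.

Take a dense sequence of pairs $(\theta,c)$ with $c\neq0$. Choose $l_j$ so that the error above is at most $1/j$ for $h=\one_{S_j}|z|^2$ and for the first $j$ functions $h=\one_{S_j}h_{\theta,c}$. Set $\zeta_j(s)=\one_{S_j}(s)\chi_j(l_js)$. Then $\|\zeta_j\|_{L^2}\to1$, and for each of these pairs
\begin{equation}\label{prim}
\sup_{t\le s\le t_j}\Big|\int_t^s\Big(f^0_\theta(r,c\zeta_j(r))-\frac{\kappa_\theta}2c^2|\zeta_j(r)|^2\Big)dr\Big|\to0.
\end{equation}
By Assumption~\ref{A1}(ii) and (iv), the left sides are equicontinuous in $(\theta,c)$. So \eqref{prim} holds uniformly on compact subsets of $\Theta\times\R$, and it persists when $\zeta_j$ is divided by its norm. We make this normalization.

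Since $\tau_j$ is nondecreasing, \eqref{prim} gives \eqref{Pi} for step functions $c$. The map $c\mapsto(c\circ\tau_j)\zeta_j$ is an $L^2$ isometry. Hence, with norms taken in $L^2(0,1)$,
\[
|\Pi_j(c)-\Pi_j(c')|\le C(1+\|c\|+\|c'\|)\|c-c'\|,
\]
and \eqref{Pi} follows by density.
\end{proof}

Let $v_0,\dots,v_N\in\Vad$ agree on $[0,t]$, and let $\lambda$ be a probability vector. Equalities between controls hold $dt\times d\PP$-a.e., so there is no restriction when $t=0$. Partition $\R$ into intervals $I_i$ of standard Gaussian measure $\lambda_i$. Define the events and the \emph{branched controls}
\[
A_i^j=\Big\{\int_t^{t_j}\zeta_j\cdot dW\in I_i\Big\},\qquad
v^j=v_0\one_{[0,t]}+v_*\one_{(t,t_j]}+\sum_i\one_{A_i^j}v_i\one_{(t_j,T]}\in\Vad.
\]
For a number $\kappa$, write $\mathcal C_\kappa(\lambda;(y_i))=\psi_\kappa^{-1}\big(\sum_i\lambda_i\psi_\kappa(y_i)\big)$.

\begin{proposition}\label{branch}
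Let $\theta_j\to\theta$ and $\mu_j\to\mu$ in $\cM$. Put $\Xi^j=\Xi_{\theta_j}^{v^j,\mu_j}$ and $\Xi_i=\Xi_\theta^{v_i,\mu}$. Then:
\begin{enumerate}[\rm(i)]
\item $\E X^j\to\sum_i\lambda_i\E X_i$ uniformly on $[0,T]$, $\ \E(Y^j,Z^j)\to\sum_i\lambda_i\E(Y_i,Z_i)$ in $L^1(t,T)$, and $\E\phi_{\theta_j}(X^j(T))\to\sum_i\lambda_i\E\phi_\theta(X_i(T))$;
\item $Y^j(t)\to\mathcal C_{\kappa_\theta}(\lambda;(Y_i(t)))$ in every $L^p$, $p<\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1.} By Lemma~\ref{frozen}, $\Xi_i^j:=\Xi_{\theta_j}^{v_i,\mu_j}$ tends to $\Xi_i$ in every norm $\|\cdot\|_{(p)}$. The processes $X^j$ and $X^j_i$ agree up to time $t$, and their oscillations on $[t,t_j]$ tend to zero in every $L^p$. Since $A_i^j\in\cF_{t_j}$, the process $\sum_i\one_{A_i^j}\Xi_i^j$ solves on $[t_j,T]$ the same equations as $\Xi^j$, apart from the initial value of the forward component. The SDE estimate and Lemma~\ref{lin} therefore give
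\begin{equation}\label{paste}
\sup_{[0,T]}\Big|X^j-\sum_i\one_{A_i^j}X_i\Big|\to0\ \text{ in }L^p,\qquad
\Big\|\Big(\Xi^j-\sum_i\one_{A_i^j}\Xi_i\Big)\one_{[t_j,T]}\Big\|_{(p)}\to0.
\end{equation}

Let $\mathcal G_s$ be generated by $\cF_t$ and the increments of $W$ after time $s$. As $s\downarrow t$, these $\sigma$-fields increase to $\cF_T$. The event $A_i^j$ has probability $\lambda_i$ and is independent of $\mathcal G_{t_j}$. Hence, for $\eta\in L^1(\cF_T)$,
\[
\big|\E[(\one_{A_i^j}-\lambda_i)\eta]\big|\le\big\|\eta-\E[\eta|\mathcal G_{t_j}]\big\|_1\to0,
\]
uniformly on compact subsets of $L^1$. Also $\E\int_t^{t_j}(|Y^j|+|Z^j|)\,ds\le C\sqrt{t_j-t}$. These two facts, \eqref{paste} and dominated convergence prove (i).

\textbf{Step 2.} Write $\int_t^s\zeta_j\cdot dW=B^j(\tau_j(s))$, where $B^j$ is a standard Brownian motion on $[0,1]$ independent of $\cF_t$. For $\tau<1$, let $w_i(\tau,x)$ be the mass of $I_i$ under the Gaussian law with mean $x$ and variance $1-\tau$. Put
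\[
u(\tau,x)=\psi_{\kappa_\theta}^{-1}\Big(\sum_iw_i(\tau,x)\psi_{\kappa_\theta}(Y_i(t))\Big),\qquad c^j(\tau)=\pa_xu(\tau,B^j(\tau)).
\]
Let $U^j=u(\tau_j,B^j(\tau_j))$, extended by continuity to the times where $\tau_j=1$, and let $\hat Z^j=c^j(\tau_j)\zeta_j$. By It\^o's formula,
\[
-dU^j=\frac{\kappa_\theta}2|\hat Z^j|^2ds-\hat Z^j\cdot dW,\qquad
U^j(t)=\mathcal C_{\kappa_\theta}(\lambda;(Y_i(t))),\qquad U^j(t_j)=\sum_i\one_{A_i^j}Y_i(t).
\]
We have $|U^j|\le M$, and $\psi_{\kappa_\theta}(U^j)$ is a bounded martingale. So $\|\hat Z^j\|_{BMO}\le C$, and $\|c^j\|_{L^2(0,1)}$ has all moments.

Subtract the equation of $U^j$ from that of $Y^j$ and linearize $f_{\theta_j}$ in $z$ between $\hat Z^j$ and $Z^j$. This yields processes $\beta_j$, bounded in BMO, with
\[
Y^j(t)-U^j(t)=\E_t^{\beta_j}\big[Y^j(t_j)-U^j(t_j)+\Pi_j(c^j)+e_j\big],\qquad
|e_j|\le L\int_t^{t_j}(|X^j|+|Y^j|+|\mu_j|)\,ds.
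\]
The term $e_j$ tends to zero in every $L^p$, because $\mu_j$ converges in $L^1$. So does $Y^j(t_j)-U^j(t_j)$, by \eqref{paste} and the continuity of the bounded processes $Y_i$. Finally, the law of $c^j$ on $L^2(0,1)$ does not depend on $j$, and $|\Pi_j(c)|\le C(1+\|c\|^2)$. Lemma~\ref{signal} and dominated convergence give
\[
\E|\Pi_j(c^j)|^p=\E|\Pi_j(c^1)|^p\to0.
\]
Now (ii) follows from \eqref{RH}.
\end{proof}

\begin{corollary}\label{relax}
Let $t=0$, and put $\Xi_{i,\theta}=\Xi_\theta^{v_i,\mu_\theta^\lambda}$. Then $J(v^j)\to\max_{Q\in\cQ}\int\hat J_\theta(\lambda)\,Q(d\theta)$, where
\[
\hat J_\theta(\lambda)=\sum_i\lambda_i\E\phi_\theta(X_{i,\theta}(T))+\gamma_\theta\big(\mathcal C_{\kappa_\theta}(\lambda;(Y_{i,\theta}(0)))\big).
\]
\end{corollary}

\begin{proof}
The function $\hat J_\theta(\lambda)$ is continuous in $\theta$, and $J_\theta(v^j)$ is bounded uniformly in $(j,\theta)$. Let $\theta_j\to\theta$. Proposition~\ref{branch}(i), with the constant sequence $\mu_\theta^\lambda$, gives $\Gamma_{\theta_j}^{v^j}(\mu_\theta^\lambda)\to\mu_\theta^\lambda$. By \eqref{fix} for the single control $v^j$, the means $\mu_j=\E\Xi_{\theta_j}^{v^j}$ tend to $\mu_\theta^\lambda$. A second use of the proposition gives $J_{\theta_j}(v^j)\to\hat J_\theta(\lambda)$. Apply Lemma~\ref{Q}(i).
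\end{proof}

\subsection{Adjoint equation and variational inequality}

Let Assumption~\ref{A2} hold as well, and fix $\bar v\in\Vad$. Write
\[
\bar\Xi_\theta=\Xi_\theta^{\bar v},\qquad\bar\mu_\theta=\E\bar\Xi_\theta,\qquad\tilde\Xi^v_\theta=\Xi_\theta^{v,\bar\mu_\theta}.
\]
Thus $\tilde\Xi^v_\theta$ is the response to $v$ when the means stay at their values under $\bar v$. We often drop the index $\theta$. A coefficient or derivative written without state arguments is evaluated along $(\bar\Xi,\bar\mu,\bar v)$. The Hamiltonian is
\[
H_\theta(t,\xi,m,v)=q_\theta(t)\cdot b_\theta(t,x,x',v)+\sum_{i=1}^dr^i_\theta(t)\cdot\sigma^i_\theta(t,x,x',v)+\pi_\theta(t)f_\theta(t,\xi,m,v),
\]
where $(\pi,q,r)$ solves the adjoint equation
\begin{equation}\label{adj}
\left\{\begin{aligned}
d\pi&=(\pi\,\pa_yf+\ell^y)\,dt+(\pi\,\pa_zf+\ell^z)\cdot dW,&\pi(0)&=\gamma'(\bar Y(0)),\\
-dq&=(\pa_xH+\ell^x)\,dt-r\,dW,&q(T)&=\pa_x\phi+\pi(T)\pa_x\Phi+\hat\ell,\\
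\ell&=(\ell^x,\ell^y,\ell^z)=\E[\pa_mH],&\hat\ell&=\E[\pi(T)\pa_{x'}\Phi].
\end{aligned}\right.
\end{equation}
In the setting of \cite{HWZ}, this is their adjoint equation with $\pi=-p$.

\begin{lemma}\label{adjlem}
For some $\alpha\in(1,2)$, equation \eqref{adj} has a unique solution $(\pi,q,r)\in\cS^\alpha\times\cS^\alpha\times\cH^\alpha$. It satisfies $\ell^y,\ell^z\in L^\infty(0,T)$ and $\ell^x\in L^2(0,T)$. All these norms are bounded in $\theta$, and the solution has a version that is jointly measurable in $(\theta,t,\omega)$.
\end{lemma}

\begin{proof}
Given bounded deterministic $\ell^y,\ell^z$, the linear SDE for $\pi$ has a unique continuous solution. Let $\tau\le t$ be a stopping time up to which $\pi$ is bounded, and let $\eta$ be bounded and $\cF_\tau$-measurable. Take $(Y,Z)$ from Lemma~\ref{lin} with $(a,\beta)=(\pa_yf,\pa_zf)\one_{[0,\tau]}$ and $\rho=0$. It\^o's formula gives
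\[
\E[\pi(\tau)\eta]=\pi(0)Y(0)+\E\int_0^\tau(\ell^yY+\ell^z\cdot Z)\,ds\le CD_t\|\eta\|_{2p_0},
\]
where $D_t=|\pi(0)|+\|(\ell^y,\ell^z)\|_{L^2(0,t)}$. So $\|\pi(\tau)\|_{\alpha_0}\le CD_t$, with $\alpha_0$ conjugate to $2p_0$. Taking hitting times for $\tau$ gives $\PP(\sup_{[0,t]}|\pi|\ge R)\le(CD_t/R)^{\alpha_0}$. Hence $\|\sup_{[0,t]}|\pi|\|_\alpha\le CD_t$ for a fixed $\alpha\in(1,\alpha_0)$. The affine map $(\ell^y,\ell^z)\mapsto\E[\pi(\pa_{y'}f,\pa_{z'}f)]$ therefore satisfies an estimate of the form \eqref{V1}. It has a unique fixed point in $L^\infty$.

Given $\ell^x\in L^1$, the equation for $(q,r)$ is a Lipschitz BSDE with $L^\alpha$ data. By \cite{BDHPS} it has a unique solution in $\cS^\alpha\times\cH^\alpha$, whose norm is bounded by a multiple of the norm of the data. By Minkowski's inequality, $\E[\pa_{x'}H]\in L^2(0,T)$. The map $\ell^x\mapsto\E[\pa_{x'}H]$ satisfies an estimate of the form \eqref{V2}, without the supremum term. So it has a unique fixed point.

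Each object above is a limit of Picard iterations with coefficients measurable in $\theta$. Jointly measurable versions thus exist by \cite{SY}.
\end{proof}

The multipliers define a bounded linear functional on $\cM$,
\[
\Lambda_\theta(\mu)=\hat\ell_\theta\cdot\mu^x(T)+\int_0^T\ell_\theta\cdot\mu\,ds.
\]
Take any $v$ and $\mu$, and let $\Delta$ denote the value along $(\Xi^{v,\mu},\mu,v)$ minus the value along $(\bar\Xi,\bar\mu,\bar v)$. It\^o's formula for $q\cdot\Delta X-\pi\Delta Y$ gives
\begin{multline}\label{D1}
\E[\pa_x\phi\cdot\Delta X(T)]+\pi(0)\Delta Y(0)+\Lambda(\E\Delta\Xi)\\
=\E\int_0^T(\Delta H-\pa_\xi H\cdot\Delta\Xi)\,dt+\E\big[\pi(T)(\Delta\Phi-\pa_x\Phi\cdot\Delta X(T))\big].
\end{multline}
The stochastic integrals have mean zero, because $\alpha>1$, $\|\Delta\Xi\|_{(p)}<\infty$ and $\pa_zf\in\cH^p$ for all $p$.

For a process $D=(D^x,D^y,D^z)$, a flow $\nu\in\cM$ and a coefficient $h$, let
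\[
Rh=h(\bar\Xi+D,\bar\mu+\nu,\bar v)-h-\pa_\xi h\,D-\pa_mh\,\nu.
\]
For $\Phi$ and $\phi$ this is evaluated at time $T$. Set
\[
\mathcal R_\theta(D,\nu)=\E\int_0^T\big(|q||Rb|+|r||R\sigma|+|\pi||Rf|\big)dt+\E\big[|\pi(T)||R\Phi|+|R\phi|\big].
\]

\begin{lemma}\label{taylor}
Let $\theta_j\to\theta$ and $\delta_j\to0+$. Suppose that $\|D_j\|_{(p)}\le C_p\delta_j$ for all $p$ and that $\sup|\nu_j^x|+\|\nu_j\|_{L^2}\le C\delta_j$. Then $\mathcal R_{\theta_j}(D_j,\nu_j)=o(\delta_j)$.
\end{lemma}

\begin{proof}
Each remainder is the product of $(D_j,\nu_j)$ with
\[
e_j=\int_0^1\big[\pa h_{\theta_j}(\bar\Xi_{\theta_j}+sD_j,\bar\mu_{\theta_j}+s\nu_j,\bar v)-\pa h_{\theta_j}(\bar\Xi_{\theta_j},\bar\mu_{\theta_j},\bar v)\big]ds.
\]
Both arguments converge in measure to $(\bar\Xi_\theta,\bar\mu_\theta,\bar v)$. So $e_j\to0$ in measure, by Assumption~\ref{A2}. All derivatives are bounded, except $\pa_zf$ and $\pa_x\phi$. For $\pa_zf$ we have $|e_j|\le C(1+|\bar Z_{\theta_j}|+|D_j^z|)$, and this bound converges in $\cH^2$ and is bounded in every $\cH^p$. For $\pa_x\phi$, the sequence $e_j$ is bounded in every $L^p$. By Vitali's theorem and interpolation, $e_j\to0$ in every $\cH^p$ for $b,\sigma,f$, and in every $L^p$ for $\Phi,\phi$. We conclude by the Cauchy--Schwarz inequality in time, H\"older's inequality on $\Omega$, and Lemma~\ref{adjlem}.
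\end{proof}

For $t\in[0,T)$, $\kappa\in\cK(t)$ and a control $v$ equal to $\bar v$ on $[0,t]$, define
\begin{equation}\label{G}
\begin{aligned}
G^{t,\kappa}_\theta(v)={}&\pi_\theta(t)\,\psi_{\kappa_\theta}\big(\tilde Y^v_\theta(t)-\bar Y_\theta(t)\big)+\E_t\big[\phi_\theta(\tilde X^v_\theta(T))-\phi_\theta(\bar X_\theta(T))\big]\\
&+\E_t\Big[\hat\ell_\theta\cdot\big(\tilde X^v_\theta(T)-\bar X_\theta(T)\big)+\int_t^T\ell_\theta\cdot\big(\tilde\Xi^v_\theta-\bar\Xi_\theta\big)\,ds\Big].
\end{aligned}
\end{equation}
We take a version jointly measurable in $(\theta,\omega)$. Without mean-field terms, $\tilde\Xi^v=\Xi^v$ and the second line vanishes. In that case $G^{0,\kappa}_\theta(v)$ is the integrand in \eqref{intro}, which is defined without Assumption~\ref{A2}.

\begin{theorem}\label{VI}
Let Assumption~\ref{A1} hold, and assume either Assumption~\ref{A2} or the absence of mean-field terms. If $\bar v$ is locally optimal and $\kappa\in\cK(0)$, there is $\bar Q\in\cQ^{\bar v}$ such that
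\begin{equation}\label{vi}
\int_\Theta G_\theta^{0,\kappa}(v)\,\bar Q(d\theta)\ge0\qquad\text{for all }v\in\Vad.
\end{equation}
\end{theorem}

\begin{proof}
Take $v_0=\bar v$, any $v_1,\dots,v_N\in\Vad$, and a probability vector $(a_1,\dots,a_N)$. Put $\lambda^\delta=(1-\delta,\delta a_1,\dots,\delta a_N)$ and $F_\theta=\sum_ia_iG_\theta^{0,\kappa}(v_i)$.

\textbf{Step 1.} We show that $F\in C_b(\Theta)$ and
\begin{equation}\label{der}
\sup_{Q\in\cQ}\int_\Theta\big|\hat J_\theta(\lambda^\delta)-J_\theta(\bar v)-\delta F_\theta\big|\,Q(d\theta)=o(\delta).
\end{equation}
In the following computation, $O(\cdot)$ is uniform on $\Theta$, and $o(\cdot)$ holds along every convergent sequence of parameters. Let
\[
\mu^\delta=\mu^{\lambda^\delta},\qquad\nu=\mu^\delta-\bar\mu,\qquad D=\Xi^{\bar v,\mu^\delta}-\bar\Xi,\qquad w=\sum_ia_i(\E\tilde\Xi^{v_i}-\bar\mu).
\]
By \eqref{fix} and Lemma~\ref{frozen}, $\|\nu\|$ and $\|D\|_{(p)}$ are $O(\delta)$. The fixed point equation reads
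\[
\nu=\E D+\delta\sum_ia_i\big(\Gamma^{v_i}(\mu^\delta)-\Gamma^{\bar v}(\mu^\delta)\big).
\]
It shows that $\|\nu\|_{L^2}=O(\delta)$ and that $\nu=\E D+\delta w+O(\delta^2)$ in $\cM$. Apply \eqref{D1} with the control $\bar v$ and the flow $\mu^\delta$. By Lemma~\ref{taylor} and the definition of $(\ell,\hat\ell)$, its right side is $\Lambda(\nu)+o(\delta)$. Therefore
\begin{equation}\label{resp}
\E[\pa_x\phi\cdot D^x(T)]+\pi(0)D^y(0)=\delta\Lambda(w)+o(\delta).
\end{equation}
Next we use the identity
\begin{equation}\label{Cid}
\mathcal C_\kappa(\lambda^\delta;(y_i))=y_0+\psi_\kappa^{-1}\Big(\delta\sum_ia_i\psi_\kappa(y_i-y_0)\Big).
\end{equation}
It shows that the argument of $\gamma_\theta$ in $\hat J_\theta(\lambda^\delta)$ is
\[
\bar Y(0)+D^y(0)+\delta\sum_ia_i\psi_{\kappa_\theta}\big(\tilde Y^{v_i}(0)-\bar Y(0)\big)+O(\delta^2).
\]
By Lemmas~\ref{frozen} and~\ref{taylor}, the other term of $\hat J_\theta(\lambda^\delta)$ is
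\[
\E\phi(\bar X(T))+\E[\pa_x\phi\cdot D^x(T)]+\delta\sum_ia_i\E\big[\phi(\tilde X^{v_i}(T))-\phi(\bar X(T))\big]+o(\delta).
\]
With \eqref{resp}, this gives $\hat J_\theta(\lambda^\delta)-J_\theta(\bar v)=\delta F_\theta+o(\delta)$. Without mean-field terms $D=0$, and the same expansion follows from \eqref{Cid} alone. The difference quotients are continuous in $\theta$, and they are uniformly bounded by Lemma~\ref{frozen}. So Lemma~\ref{Q}(i) proves the claim.

\textbf{Step 2.} The controls branched at time $0$ with weights $\lambda^\delta$ satisfy
\[
\limsup_{j\to\infty}\E\int_0^T|v^j-\bar v|^pdt\le C\sqrt\delta,
\]
by the Cauchy--Schwarz inequality. For small $\delta$, local optimality, Corollary~\ref{relax} and \eqref{der} thus give $Q_\delta\in\cQ$ with
\[
0\le J(\bar v)-\int J_\theta(\bar v)\,Q_\delta(d\theta)\le\delta\int F\,dQ_\delta+o(\delta).
\]
Any weak limit point $Q$ of $Q_\delta$ as $\delta\to0$ belongs to $\cQ^{\bar v}$ and satisfies $\int F\,dQ\ge0$. Since $F$ is an arbitrary convex combination of the functions $G^{0,\kappa}(v)$, Lemma~\ref{Q}(ii) completes the proof.
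\end{proof}

\section{Necessary and sufficient maximum principles}\label{s:mp}

We now show that the prior of Theorem~\ref{VI} serves all times and all risk coefficients.

\begin{theorem}[Nonlocal maximum principle]\label{main}
Let Assumptions~\ref{A1} and~\ref{A2} hold, and let $\bar v$ be locally optimal. Then there is $\bar Q\in\cQ^{\bar v}$ with the following property. For every $t\in[0,T)$, every $\kappa$ in the nonempty set $\cK(t)$, and every $v\in\Vad$ equal to $\bar v$ on $[0,t]$, the quantity \eqref{G} satisfies
\begin{equation}\label{MP}
\int_\Theta G_\theta^{t,\kappa}(v)\,\bar Q(d\theta)\ge0\qquad\PP\text{-a.s.}
\end{equation}
\end{theorem}

\begin{proof}
Choose $\kappa^0\in\cK(0)$ by Lemma~\ref{exist}, and take $\bar Q$ from Theorem~\ref{VI} for $\kappa^0$. Fix $t,\kappa,v$. If $B\in\cF_t$, then replacing $v$ by $\one_Bv+\one_{B^c}\bar v$ multiplies $G^{t,\kappa}_\theta(v)$ by $\one_B$, by uniqueness for the frozen system. So it suffices to prove that $\int\E G_\theta^{t,\kappa}(v)\,\bar Q(d\theta)\ge0$.

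Let $v^{j,\delta}$ be obtained by branching $(\bar v,v)$ at time $t$, with weights $(1-\delta,\delta)$ and coefficient $\kappa$. By Proposition~\ref{branch}(ii) and \eqref{Cid}, as $j\to\infty$,
\[
\tilde Y^{v^{j,\delta}}(t)-\bar Y(t)\to\eta^\delta:=\psi_{\kappa_\theta}^{-1}\big(\delta\,\psi_{\kappa_\theta}(\tilde Y^v(t)-\bar Y(t))\big)
\]
in every $L^p$. On $[0,t]$, solve the BSDE with generator $f(s,\bar X,\cdot,\cdot,\bar\mu,\bar v)$ and bounded terminal value $\bar Y(t)+\eta^\delta$. Write its solution as $(\bar Y+D^y,\bar Z+D^z)$, and set $D=(0,D^y,D^z)\one_{[0,t]}$. By Lemma~\ref{lin}, $\|D\|_{(p)}\le C_p\delta$, and $\tilde\Xi^{v^{j,\delta}}-\bar\Xi\to D$ on $[0,t]$. With Proposition~\ref{branch}(i) we get
\begin{multline}\label{lim}
\lim_{j\to\infty}G_\theta^{0,\kappa^0}(v^{j,\delta})=\pi(0)\psi_{\kappa^0_\theta}(D^y(0))+\E\int_0^t\ell\cdot D\,ds\\
+\delta\,\E\big[G_\theta^{t,\kappa}(v)-\pi(t)\psi_{\kappa_\theta}(\tilde Y^v(t)-\bar Y(t))\big].
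\end{multline}
The sequence on the left is bounded uniformly in $(j,\theta)$. By \eqref{vi}, the right side therefore has a nonnegative $\bar Q$-integral. It is bounded by $C\delta$ in absolute value.

It\^o's formula for $\pi D^y$ and Lemma~\ref{taylor} give, for each $\theta$,
\begin{align*}
\pi(0)D^y(0)+\E\int_0^t\ell\cdot D\,ds&=\E[\pi(t)\eta^\delta]+\E\int_0^t\pi\,Rf\,ds\\
&=\delta\,\E\big[\pi(t)\psi_{\kappa_\theta}(\tilde Y^v(t)-\bar Y(t))\big]+o(\delta).
\end{align*}
Since $\psi_{\kappa^0_\theta}(D^y(0))=D^y(0)+O(\delta^2)$, the right side of \eqref{lim} equals $\delta\,\E G_\theta^{t,\kappa}(v)+o(\delta)$. Divide by $\delta$ and use dominated convergence.
\end{proof}

Pointwise conditions follow by letting $v$ approach $\bar v$. The first corollary contains \cite[Theorem 5.5]{HWZ}.

\begin{corollary}\label{local}
In Theorem~\ref{main}, suppose also that $V$ is convex and that $b,\sigma,f$ are $C^1$ in $(\xi,v)$, with $v$-derivatives bounded by $L$. Then, with the same $\bar Q$ and for every $v\in V$,
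\[
\int_\Theta\pa_vH_\theta(t,\bar\Xi_\theta(t),\bar\mu_\theta(t),\bar v(t))\cdot(v-\bar v(t))\,\bar Q(d\theta)\ge0\qquad dt\times d\PP\text{-a.e.}
\]
\end{corollary}

\begin{proof}
Let $u\in\Vad$, $v^\delta=\bar v+\delta(u-\bar v)$ and $\kappa\in\cK(0)$. The SDE estimate and Lemma~\ref{lin} give $\|\tilde\Xi^{v^\delta}-\bar\Xi\|_{(p)}\le C_p\delta$. Hence $|G^{0,\kappa}_\theta(v^\delta)|\le C\delta$. Since $u-\bar v$ has all moments on $[0,T]\times\Omega$, the proof of Lemma~\ref{taylor} applies, for fixed $\theta$, with the control as a further variable. By \eqref{D1} with $\mu=\bar\mu$,
\[
G_\theta^{0,\kappa}(v^\delta)=\delta\,\E\int_0^T\pa_vH_\theta\cdot(u-\bar v)\,dt+o(\delta).
\]
Dominated convergence and Fubini's theorem give $\E\int_0^T\!\int_\Theta\pa_vH_\theta\cdot(u-\bar v)\,\bar Q(d\theta)\,dt\ge0$. Now take $u=v$ on an arbitrary progressive set and $u=\bar v$ elsewhere.
\end{proof}

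For nonconvex $V$ we use the second-order expansion of Peng \cite{Peng90}, Hu \cite{Hu17}, and Hu, Ji and Xu \cite{HJX}. Since the means in \eqref{MP} are frozen, no expansion of the mean-field terms is needed.

\begin{assumption}\label{A3}
The functions $b,\sigma,f,\Phi,\phi$ are $C^2$ in $\xi$, with second derivatives bounded by $L$. Moreover $|\pa_zf_\theta(t,\xi,m,v)-\pa_zf_\theta(t,\xi,m,v')|\le L(1+|v|+|v'|)$.
\end{assumption}

We abbreviate derivatives by subscripts and sum over repeated indices $i$. Consider the equations
\begin{align*}
-dg&=\big(b_x^\top g+\sigma_x^{i\top}h^i+f_x+f_yg+f_{z_i}\tilde h^i\big)dt-h^idW^i,\\
-dP&=\big(b_x^\top P+Pb_x+\sigma_x^{i\top}P\sigma^i_x+\sigma_x^{i\top}S^i+S^i\sigma^i_x+\cN^\top H_{\xi\xi}\cN\big)dt-S^idW^i,
\end{align*}
with $g(T)=\Phi_x$ and $P(T)=\phi_{xx}+\pi(T)\Phi_{xx}$. Here $\tilde h^i=\sigma_x^{i\top}g+h^i$, and $\cN$ is the linear map $\cN x=(x,\,g\cdot x,\,(\tilde h^i\cdot x)_{i\le d})$.

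Both equations are solvable. Let $dU=b_xU\,dt+\sigma_x^iU\,dW^i$ with $U(0)=I$, so that $U,U^{-1}\in\bigcap_p\cS^p$. The first equation is equivalent to $n$ scalar equations of the type in Lemma~\ref{lin} for $(U^\top g,U^\top\tilde h)$, with $a=f_y$, $\beta=f_z$ and $\rho=U^\top f_x$. Hence $(g,h)\in\bigcap_p\cS^p\times\cH^p$. Next,
\begin{equation}\label{dom}
|\cN^\top H_{\xi\xi}\cN|\le C(|q|+|r|+|\pi||\cN|^2).
\end{equation}
So \cite{BDHPS} gives a unique symmetric solution $(P,S)\in\cS^{\alpha'}\times\cH^{\alpha'}$ for $1<\alpha'<\alpha$. The bounds are uniform in $\theta$, and we again take jointly measurable versions. With $\hat\sigma=\sigma(t,\bar X,\bar\mu^x,v)-\sigma(t,\bar X,\bar\mu^x,\bar v)$, put
\[
\mathbf H_\theta(t,v)=H(t,\bar X,\bar Y,\bar Z+\hat\sigma^\top g,\bar\mu,v)-H(t,\bar\Xi,\bar\mu,\bar v)-H_z\cdot\hat\sigma^\top g+\tfrac12\operatorname{tr}(\hat\sigma^\top P\hat\sigma).
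\]

\begin{corollary}\label{peng}
In Theorem~\ref{main}, suppose also that Assumption~\ref{A3} holds. Then, with the same $\bar Q$ and for every $v\in V$, we have $\int_\Theta\mathbf H_\theta(t,v)\,\bar Q(d\theta)\ge0$, $dt\times d\PP$-a.e.
\end{corollary}

\begin{proof}
Let $u=v$ on a progressive set on which $\bar v$ is bounded, and $u=\bar v$ elsewhere. Let $v^\eps=u$ on $E=[t_0,t_0+\eps]$ and $v^\eps=\bar v$ off $E$. We use the notation $\Delta$ of \eqref{D1} for $(v^\eps,\bar\mu)$. Define $\hat\sigma$ and, in the same way, $\hat b$ with the control $u$. They are bounded by $C(1+\sup|\bar X|)$.

A random variable is called $O(\eps^a)$ if each of its $L^p$ norms is at most $C_p\eps^a$, uniformly in $\theta$. It is called $o(\eps^a)$ if, in addition, the ratio tends to zero for each $\theta$. If $\varphi\in\cH^p$ does not depend on $\eps$, then
\begin{equation}\label{small}
\eps^{-1/2}\Big\|\int_E|\varphi|\,dt\Big\|_p\le\|\varphi\one_E\|_{\cH^p}\to0.
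\end{equation}

\textbf{Step 1.} We have $\sup|\Delta X|=O(\sqrt\eps)$. For $|y|\le M$, Assumptions~\ref{A1} and~\ref{A3} give $|f(t,\xi,m,u)-f(t,\xi,m,\bar v)|\le C(1+|z|)$. So $\|\Delta\Xi\|_{(p)}\le C_p\sqrt\eps$ by Lemma~\ref{lin}. Put $e_b=\Delta b-b_x\Delta X$, $e_\sigma=\Delta\sigma-\sigma_x\Delta X$ and $e_f=\Delta f-f_\xi\cdot\Delta\Xi$. Then
\begin{equation}\label{errs}
\begin{gathered}
|e_b-\one_E\hat b|+|e_\sigma-\one_E\hat\sigma|\le C(|\Delta X|^2+\one_E|\Delta X|),\\
|e_f|\le C|\Delta\Xi|^2+C\one_E(1+|\bar Z|+|\Delta Z|).
\end{gathered}
\end{equation}
By It\^o's formula, $Y'=\Delta Y-g\cdot\Delta X$ and $Z'=\Delta Z-\tilde h^\top\Delta X-e_\sigma^\top g$ solve the equation of Lemma~\ref{lin} with $a=f_y$, $\beta=f_z$, terminal value $O(\eps)$, and
\[
\rho=e_f+f_z\cdot e_\sigma^\top g+g\cdot e_b+h^i\cdot e_\sigma^i.
\]
By \eqref{small} and \eqref{errs}, $\int_0^T|\rho|\,dt=o(\sqrt\eps)$. With $\Xi^\sharp=\bar\Xi+(0,0,\one_E\hat\sigma^\top g)$, it follows that
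\begin{equation}\label{first}
\Delta Y(0)=o(\sqrt\eps),\qquad\int_0^T|\tilde\Xi^{v^\eps}-\Xi^\sharp-\cN\Delta X|^2dt=o(\eps).
\end{equation}

\textbf{Step 2.} Let $\kappa\in\cK(0)$. By \eqref{first}, $\psi_{\kappa_\theta}(\Delta Y(0))=\Delta Y(0)+o(\eps)$. So \eqref{D1} and Taylor's formula for $\phi$ and $\Phi$ give
\begin{equation}\label{sec}
G_\theta^{0,\kappa}(v^\eps)=\E\int_0^T(\Delta H-H_\xi\cdot\Delta\Xi)\,dt+\tfrac12\E[P(T)\Delta X(T)\cdot\Delta X(T)]+o(\eps).
\end{equation}
Off $E$, expand $H$ to second order. By \eqref{first} we may replace $\Delta\Xi$ by $\cN\Delta X$; note that the terms containing $q$ and $r$ involve only $\Delta X$. By dominated convergence, with the bound in \eqref{dom}, we may then evaluate the Hessian at $\bar\Xi$ and extend the integral to $[0,T]$. So the complement of $E$ contributes
\[
\tfrac12\E\int_0^T\cN^\top H_{\xi\xi}\cN\Delta X\cdot\Delta X\,dt+o(\eps).
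\]
On $E$, the integrand of \eqref{sec} differs from $\mathbf H_\theta(t,u)-\frac12\operatorname{tr}(\hat\sigma^\top P\hat\sigma)$ by at most
\[
C(|q|+|r|)|\Delta X|+C|\pi|\big(1+|\Delta\Xi|+|\hat\sigma||g|\big)|\tilde\Xi^{v^\eps}-\Xi^\sharp|.
\]
By \eqref{first}, $\int_E|\tilde\Xi^{v^\eps}-\Xi^\sharp|^2dt=o(\eps)$. With \eqref{small}, the expected integral of this bound over $E$ is $o(\eps)$.

\textbf{Step 3.} The drift of $P\Delta X\cdot\Delta X$ is
\[
-\cN^\top H_{\xi\xi}\cN\Delta X\cdot\Delta X+2P\Delta X\cdot e_b+2(P\sigma_x^i+S^i)\Delta X\cdot e_\sigma^i+Pe_\sigma^i\cdot e_\sigma^i.
\]
By \eqref{small} and \eqref{errs}, the expected integrals of the two middle terms are $o(\eps)$. That of the last term is $\E\int_E\operatorname{tr}(\hat\sigma^\top P\hat\sigma)\,dt+o(\eps)$. Altogether,
\[
G^{0,\kappa}_\theta(v^\eps)=\E\int_E\mathbf H_\theta(t,u(t))\,dt+o(\eps).
\]
Integrate against $\bar Q$, divide by $\eps$, and use Lebesgue's differentiation theorem. This gives $\E\int\mathbf H_\theta(t,u(t))\,\bar Q(d\theta)\ge0$ for a.e. $t$. Finally, choose the progressive set $\{|\bar v|\le R,\ \int\mathbf H_\theta(t,v)\,\bar Q(d\theta)<0\}$ and let $R\to\infty$.
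\end{proof}

Example~\ref{ex2} shows that the conclusions of the two corollaries together do not imply \eqref{MP}. We turn to sufficiency.

\begin{theorem}\label{suff}
Let Assumption~\ref{A1} hold, with no mean-field terms. Suppose that, for some $\kappa\in\cK(0)$ and every $\theta$, the function $\gamma_\theta\circ\psi_{\kappa_\theta}^{-1}$ is convex on $\psi_{\kappa_\theta}([-M,M])$. Then
\begin{equation}\label{minimax}
\inf_{v\in\Vad}\max_{Q\in\cQ}\int_\Theta J_\theta(v)\,Q(d\theta)=\max_{Q\in\cQ}\inf_{v\in\Vad}\int_\Theta J_\theta(v)\,Q(d\theta).
\end{equation}
Moreover, the following statements about $\bar v\in\Vad$ are equivalent:
\begin{enumerate}[\rm(a)]
\item $\bar v$ is locally optimal;
\item \eqref{vi} holds for some $\bar Q\in\cQ^{\bar v}$;
\item $\bar v$ minimizes $\int J_\theta(v)\,\bar Q(d\theta)$ over $\Vad$ for some $\bar Q\in\cQ^{\bar v}$;
\item $\bar v$ minimizes $J$ over $\Vad$.
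\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{VI} shows that (a) implies (b). The tangent inequality for $\gamma_\theta\circ\psi_{\kappa_\theta}^{-1}$ reads
\[
\gamma_\theta(y)-\gamma_\theta(\bar y)\ge\gamma_\theta'(\bar y)\,\psi_{\kappa_\theta}(y-\bar y),\qquad y,\bar y\in[-M,M].
\]
Hence $J_\theta(v)-J_\theta(\bar v)\ge G_\theta^{0,\kappa}(v)$, and (b) implies (c). If (c) holds, then $J(v)\ge\int J_\theta(v)\,\bar Q(d\theta)\ge J(\bar v)$, which is (d). Clearly (d) implies (a).

Let $J_*$ be the left side of \eqref{minimax}. It is at least the right side, so we may assume that $J_*>-\infty$. For any controls $v_i$ and weights $\lambda$, Jensen's inequality gives $\hat J_\theta(\lambda)\le\sum_i\lambda_iJ_\theta(v_i)$. By Corollary~\ref{relax},
\[
J_*\le\max_{Q\in\cQ}\int\sum_i\lambda_iJ_\theta(v_i)\,Q(d\theta).
\]
Apply Lemma~\ref{Q}(ii) to the functions $\theta\mapsto J_\theta(v)-J_*$.
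\end{proof}

\begin{remark}
(i) With $\gamma_\theta(y)=y$, the convexity condition means that some $\kappa\in\cK(0)$ is nonpositive. This covers all generators that are Lipschitz in $z$.

(ii) Let Assumption~\ref{A1} hold with no mean-field terms, let $\Theta$ be compact, and let $\cQ$ consist of all priors. Take $\kappa\in\cK(0)$ and $k>0$ with $k\ge\max_\theta\kappa_\theta$. The theorem with $\gamma=\psi_k$ and $\phi=0$ gives the exact formula
\[
\inf_{v}\max_\theta Y_\theta^v(0)=\max_Q\inf_v\frac1k\log\int_\Theta e^{kY^v_\theta(0)}Q(d\theta).
\]

(iii) With mean-field terms, \eqref{MP} is not sufficient in general. Let $X^v=\int_0^\cdot v\,ds$, $V=[-1,1]$, $f=\phi=0$, $\gamma(y)=y$ and $\Phi=\cos x'$. Then $\bar v=0$ satisfies \eqref{MP} and maximizes $J$.
\end{remark}

Our last result shows that the logarithmic average is the exact threshold. Let $f:\R^d\to\R$ satisfy Assumption~\ref{A1}(ii), so that $K=K(R,z)$ depends on neither $s$ nor $\theta$. Its smallest risk coefficient is
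\[
\kappa_*=\liminf_{R\to\infty,\ |z|\to\infty}K(R,z).
\]
Let $\mathcal P(f,\gamma)$ be the class of problems without mean-field terms that satisfy Assumption~\ref{A1} and have $f_\theta=f$ and $\gamma_\theta=\gamma$. All other data, including $T$, are arbitrary.

\begin{theorem}\label{sharp}
\begin{enumerate}[\rm(i)]
\item Let $\gamma\in C^2(\R)$ with $\gamma'>0$. The identity \eqref{minimax} holds for every problem in $\mathcal P(f,\gamma)$ if and only if $\gamma''\ge\kappa_*\gamma'$ on $\R$.
\item For each $k<\kappa_*$, some problem in $\mathcal P(f,\psi_k)$ has an optimal control $\bar v$ for which \eqref{intro}, with $k$ in place of $\kappa_\theta$, fails for every $\bar Q\in\cQ^{\bar v}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The inequality $\gamma''\ge\kappa_*\gamma'$ says that $\gamma\circ\psi_{\kappa_*}^{-1}$ is convex. So the ``if'' part of (i) follows from Theorem~\ref{suff}.

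Suppose now that $k:=\gamma''(y_0)/\gamma'(y_0)<\kappa_*$ for some $y_0$. We are free to add $y_0-Tf(0)$ to the terminal value, to add a constant to the cost, and to multiply the cost by a positive number. So we may assume that $f(0)=0$, $y_0=0$, $\gamma(0)=0$ and $\gamma'(0)=1$.

\textbf{Step 1.} We construct the problem. Choose $k'\in(k,\kappa_*)$, and then $R>1$ such that $K(R,z)\ge k'$ for all large $|z|$. Let $\varpi$ be the probability on $\{1\le|c|\le R\}$ with density proportional to $|c|^{-3}$, and let $m_2=\int c^2\varpi(dc)$. For $z\ne0$,
\begin{equation}\label{avg}
\int f(cz)\,\varpi(dc)=\frac{m_2}2K(R,z)|z|^2\ge\frac{m_2k'}2|z|^2-C,
\end{equation}
and the resulting lower bound also holds at $z=0$. For a small $a>0$, take $T=a^4$, $V=[-a/T,a/T]$ and $X^v=\int_0^\cdot v\,ds$. The parameter is $\theta=(c,s)$ with $1\le|c|\le R$ and $s=\pm1$. The priors are $\varpi\otimes Q'$, where $Q'$ is any law on $\{\pm1\}$. Let $\Phi_\theta(x)=cx$ for $|x|\le a$, with a smooth cutoff outside, and
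\[
\phi_\theta(x)=sx-\frac{m_2k'}2x^2.
\]
The constants below do not depend on $a$ or on the control.

For the two constant controls with $X(T)=\pm a$ we have $Y_\theta(0)=\pm ca$. Given $Q'$, choose the sign for which the term $sx$ has a nonpositive mean. Since $\varpi$ is symmetric, Taylor's formula for $\gamma$ gives
\begin{equation}\label{up}
\sup_Q\inf_v\int J_\theta(v)\,Q(d\theta)\le-\frac{m_2}2(k'-k)a^2+o(a^2).
\end{equation}

\textbf{Step 2.} We bound $J$ from below. For any control, write $X(T)=\bar x+\int_0^TZ_0\cdot dW$ with $\bar x=\E X(T)$. Let $(Y_c,Z_c)$ be the backward state for the parameter $(c,s)$. Since $f(0)=0$, linearization gives $|Y_c|\le Ra$. Also $|f(z)|\le L(1+2|z|^2)$, so It\^o's formula for $Y_c^2$ gives
\[
\|Z_c\|_{BMO}^2\le R^2a^2+2RLa\big(T+2\|Z_c\|^2_{BMO}\big).
\]
For small $a$ this yields $\|Z_c\|_{BMO}\le Ca$. By the energy inequality, $\|\int_0^Tf(Z_c)\,dt\|_2\le Ca^2$. The BSDE shows that
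\[
Y_c(0)=c\bar x+\E\int_0^Tf(Z_c)\,dt,\qquad
\int_0^T(Z_c-cZ_0)\cdot dW=\int_0^Tf(Z_c)\,dt-\E\int_0^Tf(Z_c)\,dt.
\]
Hence $\|Z_c-cZ_0\|_{\cH^2}\le Ca^2$, and so $\E\int_0^T|f(Z_c)-f(cZ_0)|\,dt\le Ca^3$. Moreover $\gamma(Y_c(0))\ge Y_c(0)-C(\bar x^2+a^4)$. Using \eqref{avg} and $\E\int_0^T|Z_0|^2dt=\E[X(T)^2]-\bar x^2$, we obtain
\[
\int\gamma(Y_c(0))\,\varpi(dc)\ge\frac{m_2k'}2\E[X(T)^2]-C\bar x^2-Ca^3.
\]
The supremum over $Q'$ contributes $|\bar x|$, and $|\bar x|\le a$. For small $a$ it follows that
\[
J(v)\ge|\bar x|-C\bar x^2-Ca^3\ge-Ca^3.
\]
By \eqref{up}, the two sides of \eqref{minimax} differ when $a$ is small. This proves (i).

\textbf{Step 3.} For (ii), take the problem just constructed for $\gamma=\psi_k$, and fix $a$ so that the gap in \eqref{minimax} is positive. The space $\Vad$ is complete for the metric $\E\int_0^T|v-v'|\,dt$, and $J$ is bounded and continuous on it. For each $\epsilon>0$, Ekeland's variational principle \cite{Ek} gives a control $\bar v$ that minimizes
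\[
v\mapsto J(v)+\epsilon\,\E\int_0^T|v-\bar v|\,dt.
\]
This is the cost of another problem in $\mathcal P(f,\psi_k)$: add a state $X_2$ with the random drift $|v-\bar v(t)|$, and add $\epsilon x_2$ to $\phi_\theta$. The added term is at most $2a\epsilon$, so the gap persists for small $\epsilon$.

Finally, $\psi_k'(\bar y)\psi_k(y-\bar y)=\psi_k(y)-\psi_k(\bar y)$. So \eqref{intro} with exponent $k$ says that $\bar v$ minimizes the $\bar Q$-average of the costs $J_\theta$. For $\bar Q\in\cQ^{\bar v}$ this would imply \eqref{minimax}, a contradiction.
\end{proof}

\end{document}
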